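\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\operatorname{op}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{The Degree Threshold for Detecting Shuffled Linear Regression with Few Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the shuffled regression model $Y=\frac{1}{\sqrt{1+\sigma^2}}(\Pi_*XQ_*+\sigma Z)$ with $n$ samples, $d$ predictors and $m$ responses, and ask what degree a polynomial needs in order to separate it from two independent Gaussian matrices. Li proved that degree $o((d/m)^{1/4})$ is not enough, and conjectured that the noiseless threshold is $\Theta(d/m)$.

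We determine the threshold up to a constant factor for every fixed $m$ and all $n\ge Cd\log d$. It depends on the sample size. With $H=d\log d$, its order is
\[
\frac{H^{1+2/m}}{\min\{\log(n/H),\,H^{1/m}\}}\,.
\]
(1) Below this order no polynomial separates the two models even weakly, at any noise level. (2) Above it some polynomial separates them strongly, for noise up to a constant factor of the level at which all polynomials fail. (3) The low-degree advantage diverges already at degree of order $H^{1+1/m}$, so it underestimates the threshold by a polynomial factor when $n$ is polynomial in $d$. For a single response and $n=d^a$ with $a>1$, the threshold is $\Theta(d^3\log^2d)$. The results extend to $m\le c\log d$, with a factor $O(m^5)$ between the two bounds.
\end{abstract}

\section{Introduction}

This paper concerns linear regression in which the pairing between predictors and responses has been lost. We use the Bayesian model of Li \cite{Li25}.

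\begin{defn}\label{def-model}
Let $m\le d$, and let $\nu$ be the uniform distribution on $\{Q\in\R^{d\times m}:Q^\top Q=\mathbb I_m\}$. Draw independently two matrices $X\in\R^{n\times d}$ and $Z\in\R^{n\times m}$ with i.i.d.\ standard normal entries, a uniform $n\times n$ permutation matrix $\Pi_*$, and $Q_*\sim\nu$. The observation is $(X,Y)$, where
\begin{equation}\label{eq-model}
Y=\tfrac{1}{\sqrt{1+\sigma^2}}\big(\Pi_*XQ_*+\sigma Z\big)\,.
\end{equation}
\end{defn}

The case $m=1$ is classical shuffled regression, also called unlabeled sensing \cite{PWC18,UHV18,LWX24}. We study the \emph{detection} problem, which is to decide whether $(X,Y)$ follows \eqref{eq-model} or consists of two independent Gaussian matrices. Item~(1) of \cite[Theorem~2.2]{Li25} shows that polynomials of degree $D$ fail at this task when $D^4=o(d/m)$. Our main result finds the correct degree when there are few responses. The formal version, in which $m$ may grow, is Theorem~\ref{thm-main}.

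\begin{thm}[Informal]\label{thm-informal}
Fix $m$, let $d\to\infty$, and write $H=d\log d$. There are constants $c,C>0$, depending only on $m$, such that the following holds for $n\ge CH$. Put $s=H^{2/m}/\min\{\log(n/H),H^{1/m}\}$.
\begin{itemize}
\item[(1)] If $D\le cHs$, or if $\sigma^2\ge C/s$, then no degree-$D$ polynomial weakly separates the two models.
\item[(2)] If $D\ge CHs$ and $\sigma^2\le c/s$, then some degree-$D$ polynomial strongly separates them.
\item[(3)] If $\sigma^2\le c/s$, then the degree-$D$ advantage tends to $1$ for $D\le cH^{1+1/m}$ and to infinity for $D\ge CH^{1+1/m}$.
\end{itemize}
\end{thm}

\begin{remark}
For $m=1$ and $\sigma=0$, the lower bound of \cite{Li25} covers $D=o(d^{1/4})$. Theorem~\ref{thm-informal} gives the following orders of magnitude.
\begin{center}
\upshape
\begin{tabular}{l|ccc}
sample size & $n=Cd\log d$ & $n=d^a$, $a>1$ fixed & $n\ge d^{\,d}$\\ \hline
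degree needed for separation & $d^3\log^3d$ & $d^3\log^2d$ & $d^2\log^2d$\\
degree at which the advantage diverges & $d^2\log^2d$ & $d^2\log^2d$ & $d^2\log^2d$
\end{tabular}
\end{center}
The proof in \cite{Li25} bounds the advantage. By the second row, no refinement of that computation can give the first two entries of the first row.
\end{remark}

\begin{remark}
It is conjectured in \cite[Remark~1.6]{Li25} that the noiseless threshold is $\Theta(d/m)$. Our lower bound is always at least of order $(d\log d)^{1+1/m}$. Hence the conjecture fails throughout the range $m\le c\log d$, and it fails by a polynomial factor when $m$ is fixed.
\end{remark}

\begin{remark}
The two factors in $Hs$ play different roles. The factor $H$ is the logarithm of the number of candidates for $Q_*$. The factor $s$ is the degree needed to locate one sample to within $s^{-1/2}$. For fixed $m$, the test in Section~\ref{sec-test} searches over only $e^{O(H)}$ candidates. Our threshold is therefore a statement about polynomials, and it should not be read as predicting a running time of $e^{Hs}$.
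\end{remark}

\subsection{Discussions}

\noindent{\bf Earlier work on the model.} The closest work after \cite{Li25} is that of Gong, Wu and Xu \cite{GWX26}, who study the noise level that permits detection when $m=1$. Their cross-moment test is a polynomial of degree $\omega(d^3)$, and they show that it succeeds when $d\le(\log n)^{0.3}$ and $\sigma^2=o(d^{-2})$. In that range we obtain the optimal degree $d^2\log^2d$, and our construction still applies when $n$ is of order $d\log d$. They also give a non-polynomial test that compares histograms along a net of directions. The test from which we start is a variant of that one. The other two items of \cite[Theorem~2.2]{Li25} concern the Procrustes case $m=d$, which we do not treat. See \cite{NSX26,HJLL26} for algorithms and low-degree calculations in that case and in a related geometric model.

\medskip
\noindent{\bf Lower bounds past the divergence of the advantage.} Rare events can make the advantage diverge while all polynomials still fail, and conditioning is the standard remedy \cite{BAH+22,DMW23,DDL23}. Here the rare event is that many rows of $Y$ lie far out in the Gaussian tail. We condition on the whole of $Y$, and then split according to the overlap of two copies of $Q_*$, in the spirit of \cite{BAH+22}. The cycle expansion that we use to average over permutations is familiar from the broken sample problem \cite{BH05,JWX25}.

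\medskip
\noindent{\bf From tests to polynomials.} Strong separation requires a variance bound under the planted law, which for $\sigma=0$ and $n>d$ is singular with respect to the null law. We obtain it by smoothing a bounded test and continuing the noise parameter into the complex plane. The use of complex noise and conformal maps to relate smoothing to degree comes from Mendel and Naor \cite{MN14} and Eskenazis and Ivanisvili \cite{EI20}. In Lemma~\ref{lem-Fl} we dominate a symmetrized kernel by an average of products, which is related to the Wick-formula method of Han and Niles-Weed \cite{HNW24}. Strongly separating polynomials of optimal degree are constructed for other models, such as sparse PCA, in \cite{LDU26}.

\medskip
\noindent{\bf Open problems.} We do not find the leading constant of the threshold, and for growing $m$ our bounds differ by a factor $O(m^5)$. The lower bound holds for all $n$, but we have no matching upper bound for $d<n\ll d\log d$. Our theorem makes no claim for $m>c\log d$.

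\subsection{Notations}

The parameters $d,m,\sigma,D$ may depend on $n$, and limits are taken as $n\to\infty$. Logarithms are natural. From now on all constants are absolute. We write $\rho=(1+\sigma^2)^{-1/2}$ and $(n)_l=n(n-1)\cdots(n-l+1)$. The rows of $X$ and $Y$ are the row vectors $X_i$ and $Y_i$. For a multi-index $\alpha$ we use the usual symbols $|\alpha|$, $\alpha!$ and $x^\alpha$.

The standard Gaussian measure on any Euclidean space is denoted by $\gamma$, and $\mathsf E$ is the operator $f\mapsto\int f\,\mathrm d\gamma$. The $t$-th \emph{chaos} is the span of the products of Hermite polynomials of total degree $t$. For $z\in\mathbb C$ with $|z|<1$, the noise operator $U_z$ multiplies the $t$-th chaos by $z^t$. It is a contraction on $L^2(\gamma)$. Its kernel and its matrix version $U_A$ are recalled in Appendix~\ref{sec-prelim}.

\section{The low-degree polynomial framework}

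We test between two laws of $(X,Y)$:
\begin{itemize}
\item the null law $\Qb$, under which all entries of $X$ and $Y$ are independent standard normals;
\item the planted law $\Pb$ of Definition~\ref{def-model}.
\end{itemize}
Each of $X$ and $Y$ has law $\gamma$ under both. For background on polynomials as tests, see \cite{Hopkins18,KWB22}. The following criteria are from \cite{BAH+22} and are the ones used in \cite{Li25}.

\begin{defn}
Let $f=f_n(X,Y)$ be real-valued with $\Delta=|\E_\Pb f-\E_\Qb f|>0$. It \emph{weakly separates} $\Pb$ and $\Qb$ if $\Var_\Pb f$ and $\Var_\Qb f$ are $O(\Delta^2)$. It \emph{strongly separates} them if both variances are $o(\Delta^2)$. The \emph{degree-$D$ advantage} $\Adv_{\le D}$ is the supremum of $\E_\Pb f/\sqrt{\E_\Qb f^2}$ over nonzero polynomials of degree at most $D$.
\end{defn}

Define
\begin{equation}\label{eq-params}
H=d\log d\,,\qquad
\ell=\min\Big\{1+\tfrac1m\log\big(1+\tfrac nH\big),\ H^{1/m}\Big\}\,,\qquad
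s_*=\frac{H^{2/m}}{\ell}\,,\qquad D_*=Hs_*\,.
\end{equation}
Thus $H^{1/m}\le s_*\le H^{2/m}$.

\begin{thm}\label{thm-main}
There are absolute constants $c,C>0$ such that the following holds whenever $d\to\infty$ and $1\le m\le c\log d$.
\begin{enumerate}
\item[(1)] Suppose that $D\le cD_*$ or that $\sigma^2\ge C/s_*$. Then no degree-$D$ polynomial weakly separates $\Pb$ and $\Qb$. The same is true of polynomials of degree at most $D$ in $X$ whose coefficients are arbitrary measurable functions of $Y$.
\item[(2)] Suppose that $n\ge C^mH$ and $\sigma^2\le1/(Cm^3s_*)$. If $D\ge Cm^5D_*$, then some degree-$D$ polynomial strongly separates $\Pb$ and $\Qb$.
\item[(3)] If $D\le cH^{1+1/m}$, then $\Adv_{\le D}\to1$. If $n$ and $\sigma$ are as in (2) and $D\ge Cm^5H^{1+1/m}$, then $\Adv_{\le D}\to\infty$.
\end{enumerate}
\end{thm}

\section{Proof of Theorem~\ref{thm-main}}

The proof has three parts.
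\begin{itemize}
\item For the lower bound we fix $Y$. The power of a polynomial in $X$ is then controlled by the reproducing kernel of the row-symmetric polynomials, evaluated at $Y$. We prove a bound on the typical value of this kernel that can be far smaller than its mean (Sections~\ref{sec-cond}--\ref{sec-item1}).
\item For the upper bound we construct a test that sees $Y$ only through a histogram with $O(mH)$ cells, and that survives the addition of noise (Section~\ref{sec-test}).
\item We show that the smoothed test is close to a polynomial under both laws (Sections~\ref{sec-complex}--\ref{sec-item2}).
\end{itemize}
Item~(3) is deduced in Section~\ref{sec-item3}. Throughout, $d$ is large and $c\le1/50$.

\subsection{Conditioning on the responses}\label{sec-cond}

Let $V_t$ be the space of functions in the $t$-th chaos on $\R^{n\times m}$ that are invariant under permutations of the rows. Let $k_t^Y\in V_t$ represent evaluation at $Y$, so that $\langle k_t^Y,v\rangle=v(Y)$ for $v\in V_t$. Put $K_t(Y)=\|k_t^Y\|_2^2$. With $M=Q^\top Q'$ for independent $Q,Q'\sim\nu$, define
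\begin{equation}\label{eq-A}
\mathcal A(Y)=\sum_{t=1}^D\rho^{2t}\big\|\E_{Q\sim\nu}U_Qk_t^Y\big\|_2^2
=\sum_{t=1}^D\rho^{2t}\,\E_M\big\langle k_t^Y,U_Mk_t^Y\big\rangle\,.
\end{equation}
The two expressions agree by Lemma~\ref{lem-noise}(a).

\begin{lemma}\label{lem-cond}
If $\mathcal A(Y)\to0$ in probability, then no function that is a polynomial of degree at most $D$ in $X$ weakly separates $\Pb$ and $\Qb$. Moreover, $\Adv_{\le D}^2\le1+\E\mathcal A(Y)$ always holds.
\end{lemma}

\begin{proof}
Under $\Pb$, the matrix $Y$ is independent of $(\Pi_*,Q_*)$. Given all three, $X$ has the law of $\rho\Pi_*^\top YQ_*^\top+Z'(\mathbb I-\rho^2Q_*Q_*^\top)^{1/2}$ with $Z'\sim\gamma$. Hence, for a polynomial $p$ of degree at most $D$,
\[
\E_\Pb[p(X)\mid Y]=\E_{\Pi,Q}\big[(U_{\rho Q^\top}p)(\Pi^\top Y)\big]
=\mathsf Ep+\sum_{t=1}^D\rho^t\big\langle\E_{Q}U_Qk_t^Y,\,p\big\rangle\,.
\]
We apply this to $p=f(\cdot,Y)$. Since different chaoses are orthogonal,
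\begin{equation}\label{eq-cond}
\big|\E_\Pb[f\mid Y]-\E_\Qb[f\mid Y]\big|^2\le\mathcal A(Y)\,\E_\Qb[f^2\mid Y]\,.
\end{equation}
Suppose that $f$ weakly separates. After an affine change, $\E_\Qb f=0$, $\E_\Pb f=1$, and both second moments are $O(1)$. Choose $\delta_n\to0$ so that $\mathcal G=\{\mathcal A(Y)\le\delta_n\}$ has probability $1-o(1)$. Using \eqref{eq-cond} on $\mathcal G$ and Cauchy--Schwarz on its complement, we get
\[
1\le\sqrt{\delta_n\E_\Qb f^2}+\sqrt{\gamma(\mathcal G^c)}\Big(\sqrt{\E_\Pb f^2}+\sqrt{\E_\Qb f^2}\Big)=o(1)\,,
\]
a contradiction. For the last claim, apply \eqref{eq-cond} to $f-\E_\Qb f$. This gives $\E_\Pb f\le\E_\Qb f+(\E\mathcal A\cdot\Var_\Qb f)^{1/2}\le((1+\E\mathcal A)\,\E_\Qb f^2)^{1/2}$.
\end{proof}

The next lemma removes the overlap $M$ from the problem.

\begin{lemma}\label{lem-split}
There is a function $\mathcal A_1\ge0$ with $\E\mathcal A_1(Y)\to0$ such that, for every $D$,
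\[
\mathcal A(Y)\le\mathcal A_1(Y)+e^{-H/7}\sum_{t=0}^D\rho^{2t}K_t(Y)\,.
\]
\end{lemma}

\begin{proof}
Let $a=(a_1,\dots,a_m)$ be the singular values of $M$, and let $L=-\sum_i\log(1-a_i^2)$. By Lemma~\ref{lem-overlap}, the event $L>\frac12\log d$ has probability at most $e^{-H/7}$. On this event we use $|\langle k_t^Y,U_Mk_t^Y\rangle|\le K_t(Y)$. The rest of \eqref{eq-A} is at most
\[
\mathcal A_1(Y)=\E_M\Big[\one_{\{L\le\frac12\log d\}}\sum_{t\ge1}\big|\langle k_t^Y,U_Mk_t^Y\rangle\big|\Big]\,.
\]
A singular value decomposition of $U_M$ on $V_t$ gives $\langle k_t^Y,U_Mk_t^Y\rangle=\sum_j\varsigma_ju_j(Y)v_j(Y)$ with $\|u_j\|_2=\|v_j\|_2=1$. So its mean absolute value is at most $\sum_j\varsigma_j$. Since $U_O$ is unitary for orthogonal $O$, the $\varsigma_j$ are the eigenvalues of $U_{\operatorname{diag}(a)}$ on $V_t$. The symmetrized Hermite products form an eigenbasis. They are indexed by multisets of at most $n$ nonzero vectors $\alpha\in\mathbb N^m$, and the eigenvalue is the product of the $a^\alpha$. By Lemma~\ref{lem-product},
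\begin{equation}\label{eq-annealed}
\E_Y\sum_{t\ge0}\big|\langle k_t^Y,U_Mk_t^Y\rangle\big|
\le\prod_{\alpha\ne0}\frac1{1-a^\alpha}
\le\exp\Big(2\prod_{i=1}^m\frac1{1-a_i}-2\Big)\,.
\end{equation}
The term $t=0$ equals $1$. Since $\sum_ia_i^2\le L$, we have
\[
\prod_i(1-a_i)^{-1}=e^L\prod_i(1+a_i)\le e^{L+\sqrt{mL}}\,.
\]
This is $1+o(1)$ when $L\le d^{-0.1}$, and it is at most $d^{0.6}$ when $L\le\frac12\log d$. Using Lemma~\ref{lem-overlap} again,
\[
\E\mathcal A_1\le o(1)+\exp\big(2d^{0.6}-\tfrac13d^{0.9}+O(\log^3d)\big)=o(1)\,.\qedhere
\]
\end{proof}

\subsection{The typical size of the symmetric kernel}

Let $\mathcal Z_\epsilon(Y)=\sum_{t\ge0}e^{-\epsilon t}K_t(Y)$. The sample size enters the lower bound through part (b) of the next lemma.

\begin{lemma}\label{lem-kernel}
There is a constant $C_0$ such that the following holds if $c$ is small enough.
\begin{enumerate}
\item[(a)] For $\epsilon=C_0H^{-1/m}$ we have $\E\mathcal Z_\epsilon(Y)\le e^{H/40}$.
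\item[(b)] For $\epsilon=C_0/s_*$ we have $\mathcal Z_\epsilon(Y)\le e^{H/10}$ with probability $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $s_*\ge H^{1/m}\ge e^{1/c}$, we may assume that $\epsilon\le1$. Put $z=e^{-\epsilon}$. Applying \eqref{eq-annealed} to $M=z\mathbb I_m$ gives $\E\mathcal Z_\epsilon\le\exp(2(2/\epsilon)^m)$, which proves (a) for $C_0\ge160$. Markov's inequality then gives (b) when $\ell=H^{1/m}$. So assume that $m\ell=m+\log(1+n/H)$.

We penalize the rows that lie outside a ball. For $x\in\R^m$ let
\[
R^2=24m\ell\,,\qquad W(x)=\tfrac12\big(|x|^2-R^2\big)_+\,,\qquad w(x)=e^{-W(x)}\,.
\]
We have $W+W^2\le3e^{(|x|^2-R^2)/4}$, and hence
\[
n\,\mathsf E(W+W^2)\le3n\,2^{m/2}e^{-6m}(1+n/H)^{-6}\le H/80\,.
\]
By Chebyshev's inequality, $\prod_iw(Y_i)\ge e^{-H/40}$ with probability $1-o(1)$. By Markov's inequality it now suffices to prove that
\begin{equation}\label{eq-weighted}
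\E\Big[\mathcal Z_\epsilon(Y)\prod_{i=1}^nw(Y_i)\Big]\le e^{H/40}\,.
\end{equation}

Let $\mathsf M_z>0$ be the kernel of $U_z$ on $\R^m$ with respect to $\gamma$. The projection onto $V_t$ is the projection onto the $t$-th chaos followed by averaging over row permutations. Therefore
\[
\mathcal Z_\epsilon(Y)=\frac1{n!}\sum_{\pi\in\mathfrak S_n}\prod_{i=1}^n\mathsf M_z(Y_i,Y_{\pi(i)})\,.
\]
Let $\lambda_0\ge\lambda_1\ge\cdots\ge0$ be the eigenvalues of the trace-class operator $\mathsf T=w^{1/2}U_zw^{1/2}$ on $L^2(\R^m,\gamma)$. Since $w\le1$, each is at most the corresponding eigenvalue of $U_z$. In particular $\lambda_0\le1$. A cycle of $\pi$ of length $j$ contributes the factor $\tr\mathsf T^j$ to the expectation in \eqref{eq-weighted}. By the cycle index formula, that expectation is the complete homogeneous symmetric function of degree $n$ in the $\lambda_k$. It is thus at most
\[
\prod_{k\ge1}\frac1{1-\lambda_k}=\exp\Big(\sum_{j\ge1}\frac1j\sum_{k\ge1}\lambda_k^j\Big)\,.
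\]

First let $j\le1/\epsilon$. In the integral for $\tr\mathsf T^j$, bound all but one of the factors $w$ by $1$. By \eqref{eq-mehler},
\[
\tr\mathsf T^j\le\int w(x)\,\mathsf M_{z^j}(x,x)\,\mathrm d\gamma(x)\le\big(2\pi(1-z^{2j})\big)^{-m/2}\int w(x)\,\mathrm dx\,.
\]
From $W(x)\ge\frac m{2R^2}(|x|^2-R^2)$ we get $\int w\,\mathrm dx\le(2\pi eR^2/m)^{m/2}$. Also $1-z^{2j}\ge0.86\,j\epsilon$. Hence
\[
\tr\mathsf T^j\le\Big(\frac{80\,\ell}{j\epsilon}\Big)^{m/2}=\Big(\frac{80}{C_0j}\Big)^{m/2}H\,.
\]
These values of $j$ contribute at most $3(80/C_0)^{1/2}H$ to the exponent.

Next let $j>1/\epsilon$. Comparison with $U_z$ gives $\sum_{k\ge1}\lambda_k^j\le(1-z^j)^{-m}-1\le3\cdot2^mz^j$, where the last step uses convexity and $z^j\le1/e$. These values of $j$ contribute at most $3\cdot2^m\epsilon\sum_{j\ge1}z^j\le3\cdot2^m=o(H)$. So \eqref{eq-weighted} holds for a large $C_0$.
\end{proof}

\subsection{Proof of Item~(1)}\label{sec-item1}

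Let $\epsilon=C_0/s_*\le1$, and take $c\le1/(40C_0)$ and $C\ge2C_0$. If $D\le cD_*$, then $\epsilon D\le H/40$. If $\sigma^2\ge C/s_*$, then $\rho^2\le(1+2\epsilon)^{-1}\le e^{-\epsilon}$. In either case,
\[
\sum_{t=0}^D\rho^{2t}K_t(Y)\le e^{H/40}\mathcal Z_\epsilon(Y)\,.
\]
By Lemma~\ref{lem-kernel}(b), the right side is at most $e^{H/8}$ with probability $1-o(1)$. Lemma~\ref{lem-split} now shows that $\mathcal A(Y)\to0$ in probability, and Lemma~\ref{lem-cond} completes the proof.\qed

\subsection{A histogram test that survives noise}\label{sec-test}

In this subsection and the next two we assume the hypotheses of Item~(2). Set
\[
r=e^{-5},\quad \theta=\frac r{32},\quad N=\Big\lceil\frac{20mH}{\theta^2}\Big\rceil,\quad q=\lceil N^{1/m}\rceil,\quad h=\frac{\sqrt\ell}q,\quad \eta=\frac{h^2}{10^5m^3},\quad z_0=(1-\eta)^2.
\]
We have $\ell\le H^{1/m}\le q=O(H^{1/m})$. Hence $h\sqrt\ell\le1$, $h\le H^{-1/(2m)}\le0.1$, and
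\begin{equation}\label{eq-eta}
d^{1/m}\le1/\eta=O(m^3s_*)\,.
\end{equation}
In particular $\sigma^2\le\eta$ if $C$ is large.

Cut the box $[-\frac12\sqrt\ell,\frac12\sqrt\ell]^m$ into $q^m$ cubes of side $h$. Choose $N$ of them, $I_1,\dots,I_N$, and let $I_0$ be the rest of $\R^m$. We call these $N+1$ sets \emph{cells} and write $p_j=\gamma(I_j)$. For $j\ge1$ we have $(2\pi)^{-m/2}q^{-m}e^{-m\ell/8}\le p_j\le0.1$. Also $p_0\ge\Pr(|\mathcal N(0,1)|>\frac12\sqrt\ell)\ge\frac14e^{-\ell/4}$. Since $q^m\le2^mN$, it follows that
\begin{equation}\label{eq-pmin}
p_{\min}:=\min_{0\le j\le N}p_j\ge6^{-m}N^{-1}(1+n/H)^{-1/4}\ge d^{-1.2}n^{-1/4}\,.
\end{equation}
As $n\ge C^mH$, we can make $np_{\min}$ larger than any given constant by increasing $C$.

Let $\chi(u)=\max\{-1,\min\{1,u\}\}$. For $1\le j\le N$ define
\[
a_j(Q)=\frac{\#\{i:X_iQ\in I_j\}-np_j}{\sqrt{np_j}}\,,\qquad
b_j=\frac{\#\{i:Y_i\in I_j\}-np_j}{\sqrt{np_j}}\,,\qquad
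S(Q)=\sum_{j=1}^Na_j(Q)\chi(b_j)\,.
\]
Let $\mathcal Q$ be an $\eta$-net, in operator norm, of the support of $\nu$. We take it inside that support and of size at most $(3/\eta)^{md}$, which is at most $e^{4mH}$ by \eqref{eq-eta}. Our test is
\[
g(X,Y)=\one\Big\{\max_{Q\in\mathcal Q}S(Q)\ge\theta N\Big\}\,.
\]
It is symmetric in the rows of $Y$, and it depends on each of them only through its cell.

We degrade $(X,Y)$ to $(X',Y')$, treating all $2n$ rows independently. A row of $X$ is \emph{kept} with probability $1/4$, and a row of $Y$ with probability $r$. A kept row $x$ becomes $z_0x+\sqrt{1-z_0^2}\,\xi$ with a fresh $\xi\sim\gamma$. Every other row is replaced by a fresh sample from $\gamma$. Let
\[
F(X,Y)=\E\big[g(X',Y')\mid X,Y\big]\,.
\]

\begin{lemma}\label{lem-test}
We have $\E_\Qb F^2\to0$ and $\E_\Pb(1-F)^2\to0$.
\end{lemma}

\begin{proof}
Since $0\le F\le1$, it is enough to show that $g(X',Y')$ errs with probability $o(1)$ under each law. All statistics in this proof are computed from $(X',Y')$. Write $\kappa_j=(np_j)^{-1/2}\le1$.

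\emph{The null law.} Here $(X',Y')\sim\Qb$. Given $Y'$, we have $S(Q)=\sum_i(u(X_i'Q)-\mathsf Eu)$ with $u=\sum_j\kappa_j\chi(b_j)\one_{I_j}$. Since $|u|\le1$ and $n\mathsf Eu^2\le N$, Bernstein's inequality gives $\Pr(S(Q)\ge\theta N)\le e^{-\theta^2N/4}\le e^{-5mH}$. A union bound over $\mathcal Q$ finishes this case.

\emph{The planted law.} Condition on $(\Pi_*,Q_*)$. By symmetry we may take $\Pi_*=\mathbb I$, so that the pairs $(X_i',Y_i')$ are i.i.d.\ with marginals $\gamma$. Choose $Q\in\mathcal Q$ with $\|Q-Q_*\|_{\op}\le\eta$. We first show that
\begin{equation}\label{eq-cov}
\operatorname{Cov}\big(\one_{\{X_1'Q\in I_j\}},\one_{\{Y_1'\in I_j\}}\big)\ge rp_j/8\qquad(1\le j\le N)\,.
\end{equation}
Both rows are kept with probability $r/4$, and otherwise they are independent. When both are kept, $X_1'Q=Y_1'\Gamma+\xi'$. Here $\Gamma=z_0^2\rho\,Q_*^\top Q$, and $\xi'\sim\mathcal N(0,\mathbb I-\Gamma^\top\Gamma)$ is independent of $Y_1'$. We have $\|\mathbb I-\Gamma\|_{\op}\le6\eta$. So for $Y_1'$ in the box,
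\[
\E\big[|X_1'Q-Y_1'|^2\mid Y_1'\big]\le9\eta^2m\ell+12m\eta\le13m\eta\,.
\]
By Markov's inequality, $|X_1'Q-Y_1'|<h/(20m)$ with conditional probability at least $4/5$. Along a side of $I_j$, the one-dimensional Gaussian density varies by a factor of at most $e^{h\sqrt\ell/2}<2$. Hence the points of $I_j$ within $h/(20m)$ of its boundary have measure at most $p_j/5$. The covariance is therefore at least $\frac r4(\frac{16}{25}p_j-p_j^2)$, which gives \eqref{eq-cov}.

Write $a_j=a_j(Q)$. Let $a_j'$ and $b_j'$ be $a_j$ and $b_j$ with the first row left out of the counts. By exchangeability and \eqref{eq-cov},
\begin{align*}
\E[a_j\chi(b_j)]
&=n\kappa_j\operatorname{Cov}\big(\one_{\{X_1'Q\in I_j\}},\one_{\{Y_1'\in I_j\}}\big)\,\E\big[\chi(b_j'+\kappa_j)-\chi(b_j')\big]\\
&\ge\frac r8\Pr(-1\le b_j'\le1-\kappa_j)\ge\frac r{16}\,.
\end{align*}
The last step is the Berry--Esseen theorem, with $np_{\min}$ large. So $\E S(Q)\ge2\theta N$.

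The sum $S'=\sum_ja_j'\chi(b_j')$ does not depend on the first pair of rows. Since the cells are disjoint,
\[
(S(Q)-S')^2\le2\sum_j\kappa_j^2\big(\one_{\{X_1'Q\in I_j\}}+(a_j')^2\one_{\{Y_1'\in I_j\}}\big)\,.
\]
As $\E(a_j')^2\le2$, the Efron--Stein inequality gives $\Var S(Q)\le n\E(S(Q)-S')^2\le6N$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Estimates for complex noise}\label{sec-complex}

For $|z|<1$ let $T_z=\mathsf E+\frac14(U_z-\mathsf E)$, acting on one row of $X$. For $0\le l\le n$ define the function of $(X,Y)$
\[
F_l(z)=\sum_{J\subset[n],\,|J|=l}\Big(T_z^{\otimes n}\otimes(U_z-\mathsf E)^{\otimes J}\otimes\mathsf E^{\otimes J^c}\Big)g\,,
\]
where the last two factors act on the rows of $Y$. Then
\begin{equation}\label{eq-expansion}
F=\sum_{l=0}^nr^lF_l(z_0)\,.
\end{equation}

We bound $F_l(z)$ under both laws at once, and write $\|\cdot\|$ for the norm of either $L^2(\Pb)$ or $L^2(\Qb)$. Under $\Pb$ we condition on $(\Pi_*,Q_*)$. We may take $\Pi_*=\mathbb I$, because $F_l(z)$ is symmetric in the rows of $Y$. Under $\Qb$ we fix $Q_*$ arbitrarily. In both cases the pairs $(X_i,Y_i)$ are i.i.d.\ copies of a pair $(x,y)$ with marginals $\gamma$. Split $x$ into $x_\parallel=xQ_*\in\R^m$ and the orthogonal coordinates $x_\perp$. Then $x_\perp$ is independent of $(x_\parallel,y)$.

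Let $P_z$ be the kernel of $U_z$ on $\R^m$ with respect to Lebesgue measure, and let $B_z(u)=\int|P_z(u,u')|\,\mathrm du'$. The point of the next lemma is that only this $m$-dimensional quantity appears, although $U_z$ acts on $\R^d$.

\begin{lemma}\label{lem-tensor}
Let $\psi\in L^2(\R^m,\gamma)$ be complex-valued with $\mathsf E\psi=0$. Let $a$ be a function of $X$ with $|a|\le1$. Then
\[
\E\Big[\big|T_z^{\otimes n}a(X)\big|^2\prod_{i=1}^n|1+\psi(Y_i)|^2\Big]
\le\Big(1+5\|\psi\|_2^2+\E\big[|\psi(y)|^2B_z(x_\parallel)^2\one_{\{|\psi(y)|>1\}}\big]\Big)^n\,.
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Let $u$ be a bounded function of one row. Write $T_zu=u_0+b$, where $u_0=\mathsf Eu$ and $b=\frac14(U_zu-u_0)$. Then $\mathsf Eb=0$ and $\|b\|_2^2\le\frac1{16}\Var u$. In the expansion $(u_0+b)(1+\psi)=u_0+(u_0\psi+b+b\psi)$, the bracket has mean $\E[b(x)\psi(y)]$. Hence
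\[
\E\big|T_zu(x)(1+\psi(y))\big|^2\le|u_0|^2\big(1+4\|\psi\|_2^2\big)+4\|b\|_2^2+3\E|b(x)\psi(y)|^2\,.
\]
Put $\psi_1=|\psi|\one_{\{|\psi|>1\}}$. Then $|b\psi|^2\le|b|^2+\frac18(|u_0|^2+|U_zu|^2)\psi_1^2$, and so
\begin{equation}\label{eq-onerow}
\E\big|T_zu(x)(1+\psi(y))\big|^2\le\big(1+5\|\psi\|_2^2\big)\int|u|^2\,\mathrm d\gamma+\E\big[|U_zu(x)|^2\psi_1(y)^2\big]\,.
\end{equation}
The operator $U_z$ is the tensor product of its actions on $x_\parallel$ and on $x_\perp$. We use the $L^2$ contraction in $x_\perp$ and Cauchy--Schwarz in $x_\parallel$ to get
\[
\E_{x_\perp}|U_zu(x)|^2\le B_z(x_\parallel)\int|P_z(x_\parallel,x')|\;\E_{x_\perp}|u(x',x_\perp)|^2\,\mathrm dx'\,.
\]
Since $x_\perp$ is independent of $(x_\parallel,y)$, the last term of \eqref{eq-onerow} is at most $\int|u|^2\,\mathrm d\mu_1$. Here $\mu_1$ is a measure that does not depend on $u$ and has total mass $\E[\psi_1(y)^2B_z(x_\parallel)^2]$.

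Let $\mu=(1+5\|\psi\|_2^2)\gamma+\mu_1$. We have shown that $u\mapsto T_zu(x)(1+\psi(y))$ is a contraction from $L^2(\mu)$ to the $L^2$ space of $(x,y)$. A tensor power of a contraction between Hilbert spaces is a contraction. So the left side in the lemma is at most $\int|a|^2\,\mathrm d\mu^{\otimes n}\le\mu(\R^d)^n$.
\end{proof}

Let $\mathcal S$ be the $N$-dimensional space of complex functions on $\R^m$ that are constant on each cell and have mean zero.

\begin{lemma}\label{lem-Fl}
Let $1\le l\le n$ and $A\ge1$. Suppose that for every $u\in\mathcal S$ with $\|u\|_2=1$, the function $\psi=U_zu$ satisfies
\begin{equation}\label{eq-hyp}
\E\big[|\psi(y)|^2B_z(x_\parallel)^2\one_{\{|\psi(y)|^2>n/l\}}\big]\le A\,.
\end{equation}
Then $\|F_l(z)\|^2\le e^N(e^7A)^l$.
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_N$ be a real orthonormal basis of $\mathcal S$. For $\omega\in\mathbb C^N$ put $u_\omega=\sum_j\omega_ju_j$ and $\psi_\omega=U_zu_\omega$. Define $e_\alpha$ and $\tilde e_\alpha$ by
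\[
\prod_{i=1}^n\big(1+u_\omega(Y_i)\big)=\sum_\alpha\omega^\alpha e_\alpha(Y)\,,\qquad
\prod_{i=1}^n\big(1+\psi_\omega(Y_i)\big)=\sum_\alpha\omega^\alpha\tilde e_\alpha(Y)\,.
\]
The $e_\alpha$ with $|\alpha|\le n$ form an orthogonal basis of the symmetric functions of the cells of $Y_1,\dots,Y_n$, and $\|e_\alpha\|_2^2=(n)_{|\alpha|}/\alpha!$. The operator $\sum_{|J|=l}(U_z-\mathsf E)^{\otimes J}\otimes\mathsf E^{\otimes J^c}$ sends $e_\alpha$ to $\tilde e_\alpha$ if $|\alpha|=l$, and to zero otherwise.

Fix $X$ and expand $(T_z^{\otimes n}g)(X,\cdot)$ in this basis. By Cauchy--Schwarz,
\[
|F_l(z)(X,Y)|^2\le\E_{\tilde Y\sim\gamma}\big|(T_z^{\otimes n}g)(X,\tilde Y)\big|^2\cdot\frac1{(n)_l}\sum_{|\alpha|=l}\alpha!\,|\tilde e_\alpha(Y)|^2\,.
\]
Now let $\omega$ be uniform on the unit sphere of $\mathbb C^N$. The monomials $\omega^\alpha$ are orthogonal, and $\E|\omega^\alpha|^2=\alpha!/(N(N+1)\cdots(N+l-1))$ when $|\alpha|=l$. So for every $\tau>0$,
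\[
\sum_{|\alpha|=l}\alpha!\,|\tilde e_\alpha(Y)|^2\le\frac{(N+l)^l}{\tau^{2l}}\;\E_\omega\prod_{i=1}^n\big|1+\tau\psi_\omega(Y_i)\big|^2\,.
\]
Take $\tau^2=l/(An)$. For fixed $\tilde Y$ and $\omega$, apply Lemma~\ref{lem-tensor} to $g(\cdot,\tilde Y)$ and $\tau\psi_\omega$. We have $\|\psi_\omega\|_2\le1$, and $\tau|\psi_\omega|>1$ implies $|\psi_\omega|^2>n/l$. So the bound in that lemma is at most $(1+5\tau^2+A\tau^2)^n\le e^{6l}$. Since $(n)_l\ge(n/e)^l$,
\[
\|F_l(z)\|^2\le\Big(\frac en\cdot(N+l)\cdot\frac{An}l\Big)^le^{6l}\le e^N(e^7A)^l\,.\qedhere
\]
\end{proof}

For $l=0$ we have $\|F_0(z)\|\le1$, because $T_z$ is a contraction on $L^2(\gamma)$. We next verify \eqref{eq-hyp} on a slightly shrunken copy of the ellipse
\[
\mathcal E=\{z\in\mathbb C:(\Re z)^2+10(\Im z)^2<1\}\,.
\]

\begin{lemma}\label{lem-ellipse}
For $z=z_0$ and every $l$, condition \eqref{eq-hyp} holds with $A=1$. For $z\in(1-\eta)\mathcal E$ and $l\le N$, it holds with $A=(2\Lambda)^{110m}$, where $\Lambda=|1-z|/\eta\ge1$.
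\end{lemma}

\begin{proof}
For real $z$ we have $B_z=1$, so the first claim follows from $\|\psi\|_2\le1$.

Let $z\in(1-\eta)\mathcal E$. Then $\Re(1-z^2)\ge\eta+11(\Im z)^2$ and $|1-z^2|\le2\Lambda\eta$. By \eqref{eq-B},
\[
B_z(v)^2\le(2\Lambda)^me^{\delta|v|^2}\quad(v\in\R^m)\,,\qquad\text{where }\delta=\min\{\tfrac1{11},\Lambda^2\eta\}\,.
\]
In particular $\mathsf EB_z^6\le(2\Lambda)^{3m}(11/5)^{m/2}\le(2\Lambda)^{4m}$. Also $|u|\le p_{\min}^{-1/2}$, and hence $|\psi|^2\le B_z^2/p_{\min}$.

\emph{Case 1: $n\ge d^8$.} By \eqref{eq-pmin}, $np_{\min}^2\ge d^{1.6}\ge N$. By H\"older's inequality, the left side of \eqref{eq-hyp} is at most
\[
\frac Nn\,\E\big[|\psi(y)|^4B_z(x_\parallel)^2\big]\le\frac N{np_{\min}^2}\,\mathsf EB_z^6\le(2\Lambda)^{4m}\,.
\]

\emph{Case 2: $n<d^8$.} Now $p_{\min}\ge d^{-4}$, and we drop the indicator in \eqref{eq-hyp}. The event $|x_\parallel|^2>100\log d$ has probability at most $2^{m/2}d^{-25}\le d^{-24}$. By H\"older's inequality it contributes at most $d^4(\mathsf EB_z^6)^{2/3}d^{-8}\le(2\Lambda)^{4m}$. Its complement contributes at most $(2\Lambda)^md^{100\delta}$, since $\|\psi\|_2\le1$.

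It remains to bound $d^{100\delta}$, for which we use $\eta\le d^{-1/m}$. If $\Lambda\ge\eta^{-1/4}$, then $d\le\Lambda^{4m}$ and $d^{100\delta}\le\Lambda^{40m}$. Otherwise $\delta\le\sqrt\eta\le d^{-1/(2m)}$. Then $\delta\log d\le2m/e$, and $d^{100\delta}\le2^{107m}$. In both cases the total is at most $(2\Lambda)^{110m}$.
\end{proof}

\subsection{Proof of Item~(2)}\label{sec-item2}

For $|z|<1$ define
\[
\Phi(z)=\Big(\frac{1-z_0}{1-z}\Big)^{55mN}\sum_{l=0}^Nr^lF_l(z)\,.
\]
By \eqref{eq-expansion}, Lemma~\ref{lem-Fl} and the first claim of Lemma~\ref{lem-ellipse},
\begin{equation}\label{eq-trunc}
\|F-\Phi(z_0)\|\le e^{N/2}\sum_{l>N}e^{-3l/2}\le e^{-N}\,.
\end{equation}
For $z\in(1-\eta)\mathcal E$, the prefactor in $\Phi$ has modulus at most $(2/\Lambda)^{55mN}$. This cancels the growth in $\Lambda$ allowed by the second claim of Lemma~\ref{lem-ellipse}:
\begin{equation}\label{eq-Phi}
\|\Phi(z)\|\le(2/\Lambda)^{55mN}\cdot2e^{N/2}(2\Lambda)^{55mN}\le e^{80mN}\,.
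\end{equation}

Since $U_z\mathsf E=\mathsf E$, each $F_l(z)$ is a finite linear combination of terms $U_z\tilde g$. Here $\tilde g$ is a conditional expectation of $g$ under $\Qb$, and $U_z$ acts on all the variables. By Lemma~\ref{lem-noise}(b), for each fixed $(X,Y)$ the function $\Phi(z)$ is analytic in the unit disk $\mathbb D$. Its $t$-th Taylor coefficient at $0$ is a polynomial in $(X,Y)$ of degree at most $t$.

Let $\varphi:\mathbb D\to\mathcal E$ be the conformal map with $\varphi(0)=0$ and $\varphi'(0)>0$. By symmetry it maps $[0,1)$ onto $[0,1)$. The ellipse has an analytic boundary, so by Schwarz reflection $\varphi$ extends analytically past the unit circle and is Lipschitz. Hence $w_0=\varphi^{-1}(1-\eta)$ satisfies $0<w_0\le1-c_1\eta$ for a constant $c_1>0$. Expand
\[
\Phi\big((1-\eta)\varphi(w)\big)=\sum_{t\ge0}w^tf_t\,,\qquad w\in\mathbb D\,.
\]
Because $\varphi(0)=0$, each $f_t$ is a polynomial in $(X,Y)$ of degree at most $t$. Cauchy's formula, Minkowski's inequality and \eqref{eq-Phi} give $\|f_t\|\le e^{80mN}$. At $w=w_0$ the series equals the real function $\Phi(z_0)$. Define
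\begin{equation}\label{eq-f}
f=\Re\sum_{t=0}^Dw_0^tf_t\,.
\end{equation}
This polynomial has degree at most $D$, and under both laws
\[
\|\Phi(z_0)-f\|\le\frac{e^{80mN-c_1\eta D}}{c_1\eta}\,.
\]
By \eqref{eq-eta}, $mN/\eta=O(m^5D_*)$. So for $D\ge Cm^5D_*$ with $C$ large, the right side is at most $e^{-mN}/(c_1\eta)=o(1)$. Together with \eqref{eq-trunc} and Lemma~\ref{lem-test}, this gives
\[
\E_\Qb f^2\to0\qquad\text{and}\qquad\E_\Pb(f-1)^2\to0\,.
\]
Thus $f$ strongly separates $\Pb$ and $\Qb$.\qed

\subsection{Proof of Item~(3)}\label{sec-item3}

Let $D\le cH^{1+1/m}$ and $\epsilon=C_0H^{-1/m}$, so that $\epsilon D\le H/40$. Lemmas~\ref{lem-cond}, \ref{lem-split} and \ref{lem-kernel}(a) give
\[
0\le\Adv_{\le D}^2-1\le o(1)+e^{-H/7+\epsilon D}\,\E\mathcal Z_\epsilon=o(1)\,.
\]

For the second claim we use the Hermite expansion of \cite[Section~3.1]{Li25}. We have $\Adv_{\le D}^2=\sum_\phi(\E_\Pb\phi)^2$, where $\phi$ ranges over the orthonormal Hermite products of degree at most $D$. Suppose that $\phi$ involves exactly $k$ rows of $Y$. Its mean given $\Pi_*$ vanishes unless $\Pi_*$ matches these rows exactly with the rows of $X$ that $\phi$ involves. So $\E_\Pb\phi=0$ unless $\phi$ involves $k$ rows of $X$. In that case $\E_\Pb\phi$ is $\binom nk^{-1}$ times the corresponding mean in the model with $k$ samples. There are $\binom nk^2$ choices for the two sets of rows. Hence
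\[
\Sigma=\sum_{\phi:\ k\le N}(\E_\Pb\phi)^2
\]
has the same value for every sample size that is at least $N$. Note that $N$ does not depend on $n$, and that $n\ge C^mH\ge N$.

Now apply Item~(2) with a sample size $n'\ge n$ so large that $\ell=H^{1/m}$. For this sample size $s_*=H^{1/m}$ and $D_*=H^{1+1/m}$, so the hypotheses on $\sigma$ and $D$ hold. The polynomial $f$ in \eqref{eq-f} is a sum of terms that each involve at most $N$ rows of $Y$. By Cauchy--Schwarz, $\Sigma\ge(\E_\Pb f)^2/\E_\Qb f^2\to\infty$. For the original sample size we conclude that $\Adv_{\le D}^2\ge\Sigma\to\infty$.\qed

\appendix

\section{Preliminary results}\label{sec-prelim}

\subsection{Preliminary results on noise operators}

Let $A$ be a real $k\times k'$ matrix with $\|A\|_{\op}\le1$. For a function $f$ on $\R^{n\times k'}$, define a function on $\R^{n\times k}$ by
\[
(U_Af)(X)=\E_{Z\sim\gamma}f\big(XA+Z(\mathbb I-A^\top A)^{1/2}\big)\,.
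\]

\begin{lemma}\label{lem-noise}
\begin{enumerate}
\item[(a)] The operator $U_A$ is a contraction between the two $L^2(\gamma)$ spaces. It preserves the order of each chaos and commutes with row permutations. Moreover $U_A^*=U_{A^\top}$, $U_AU_B=U_{AB}$, and $U_{\rho A}=\rho^tU_A$ on the $t$-th chaos.
\item[(b)] Let $|z|<1$, and let $f$ be a bounded function on $\R^k$ with chaos components $f^{(t)}$. For every $x$ we have $\sum_tz^tf^{(t)}(x)=\int P_z(x,x')f(x')\,\mathrm dx'$, where
\begin{equation}\label{eq-mehler}
P_z(x,x')=\big(2\pi(1-z^2)\big)^{-k/2}\exp\Big(-\frac{\sum_i(x_i'-zx_i)^2}{2(1-z^2)}\Big)\,.
\end{equation}
\item[(c)] With $v=1-z^2$,
\begin{equation}\label{eq-B}
\Big(\int|P_z(x,x')|\,\mathrm dx'\Big)^2=\Big(\frac{|v|}{\Re v}\Big)^k\exp\Big(\frac{(\Im z)^2|x|^2}{\Re v}\Big)\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are the standard properties of second quantization and Mehler's formula; see \cite[Chapter~4]{Janson97}. For (c) it suffices to take $k=1$. Put $u=x'-x\Re z$ and $\beta=x\Im z$. Then
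\[
\Re\frac{(u-i\beta)^2}v=\frac{\Re v}{|v|^2}\Big(u-\frac{\beta\Im v}{\Re v}\Big)^2-\frac{\beta^2}{\Re v}\,,
\]
and integrating over $u$ gives \eqref{eq-B}.
\end{proof}

\begin{lemma}\label{lem-product}
For $a\in[0,1)^m$,
\[
\sum_{\alpha\in\mathbb N^m\setminus\{0\}}\log\frac1{1-a^\alpha}\le2\Big(\prod_{i=1}^m\frac1{1-a_i}-1\Big)\,.
\]
\end{lemma}

\begin{proof}
The left side equals $\sum_{j\ge1}\frac1j\big(\prod_i(1-a_i^j)^{-1}-1\big)$. With $b_i=a_i/(1-a_i)$ we have $(1-a_i^j)^{-1}\le1+b_i/j$. So the $j$-th term is at most $j^{-2}\big(\prod_i(1+b_i)-1\big)$, and $\sum_jj^{-2}<2$.
\end{proof}

\subsection{Preliminary results in probability}

\begin{lemma}\label{lem-overlap}
Let $m\le\log d$ with $d$ large. Let $M=Q^\top Q'$ for independent $Q,Q'\sim\nu$, and let $L=-\log\det(\mathbb I-M^\top M)$. Then for all $u\ge0$,
\[
\Pr(L>u)\le2(2md)^{m^2}e^{-du/3}\,.
\]
\end{lemma}

\begin{proof}
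The matrix $M$ is distributed as an $m\times m$ corner of a Haar orthogonal $d\times d$ matrix. For $2m\le d$, its density on $\{\|M\|_{\op}<1\}$ is proportional to $e^{-\beta L}$ with $\beta=(d-2m-1)/2$; see \cite[Chapter~7]{Eaton89}. So $\E e^{\beta L}$ is the volume of this set divided by $\int e^{-\beta L}\,\mathrm dM$. The volume is at most $2^{m^2}$. On the cube $\max_{i,j}|M_{ij}|\le1/(2md)$ we have $e^{-\beta L}\ge(1-\frac1{4d^2})^\beta\ge\frac12$. Hence $\E e^{\beta L}\le2(2md)^{m^2}$. Since $\beta\ge d/3$, Markov's inequality gives the claim.
\end{proof}

\end{document}
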